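# A SHARP THRESHOLD FOR THE NUMBER OF ITERATIONS IN THE LASSERRE HIERARCHY OVER FINITE INTEGER ALPHABETS

Claude

*Autonomous unpublished manuscript*

We attach a constant $\kappa(D)$ to every finite set $D\subset\mathbb Z^d$ with at least two points, and show that it governs the Lasserre hierarchy for minimizing a polynomial over $D^n$. After $(\kappa(D)+o(1))n$ iterations the hierarchy is exact for all integer valued polynomials of degree $o(n)$ with values of size $e^{o(n)}$. For fixed $\varepsilon>0$, it still makes a constant relative error on a convex quadratic after $(\kappa(D)-\varepsilon)n$ iterations. The constant is $1/2$ for binary variables, $1-1/q$ for variables with $q$ unordered labels, and asymptotic to $2q/\pi$ for integer variables in $\{1,\dots,q\}$. We deduce that the quadratic assignment problem needs $n-o(n)$ iterations.

## 1. Introduction.

### 1.1. Preamble.

Given a finite set $D\subset\mathbb Z^d$, called the *alphabet*, and a polynomial $f$, consider the problem

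$$\min f(x_1,\dots,x_n)\qquad\text{subject to } x_1,\dots,x_n\in D. \tag{1}$$

For quadratic $f$, this contains max-cut ($D=\{\pm1\}$), pairwise labelling problems ($D$ is the set of unit vectors in $\mathbb R^q$), and bounded integer least squares ($D=\{1,\dots,q\}$). The semidefinite hierarchy of Lasserre (2001) solves (1) in finitely many steps (Lasserre 2002, Laurent 2007). By interpolation, $(|D|-1)n$ iterations are always enough.

The exact number of iterations is known for binary quadratic forms. Laurent (2003) showed that $\lceil n/2\rceil$ iterations are needed for the cut polytope (see also Grigoriev 2001a), and Fawzi et al. (2016) proved her conjecture that this many suffice. Sakaue et al. (2017) and Kurpisz et al. (2016) treated higher degrees. These upper bounds rest on a special feature of the binary cube: multiplication by $x_1\cdots x_n$ exchanges high and low degrees.

Less is known for other alphabets, or when some error is allowed. Slot and Laurent (2023) bounded the error on the binary and $q$-ary cubes by roots of Krawtchouk polynomials. Blekherman et al. (2016) used Hilbert functions to bound the degree of certificates with denominators. The lower bounds of Grigoriev (2001b) and Schoenebeck (2008) tolerate a constant error, and Kothari and Lin (2026) transferred such bounds to general semidefinite programs. These lower bounds do not locate the constant in front of $n$.

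The main contribution of this paper is to locate that constant for every integer alphabet. There is a number $\kappa(D)$, defined by a least squares interpolation problem, such that the hierarchy passes from constant relative error to exactness at

$$t=(\kappa(D)+o(1))\,n .$$

The constant error occurs already for convex quadratics. Exactness holds for integer valued objectives of sublinear degree and subexponential size. For arbitrary real objectives the relative error is exponentially small at $(\kappa(D)+\varepsilon)n$. Thus quadratic objectives are, to first order, as hard to approximate as arbitrary functions on $D^n$.

The relaxations and the results are presented in §1.2. In §1.3 the main theorem is reduced to a lower bound and an upper bound, which are proved in §§2 and 3. The Appendix evaluates $\kappa(D)$ and treats the quadratic assignment problem.

### 1.2. Semidefinite relaxations over a finite alphabet.

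Let $X$ be a finite subset of a real vector space. Write $H_t(X)$ for the space of functions on $X$ given by polynomials of degree at most $t$, and $\Sigma_t(X)$ for the cone of sums of squares of such functions. For $f:X\to\mathbb R$, with extreme values $f_{\min}$ and $f_{\max}$, the *Lasserre bound of order $t$* is

$$f_t:=\sup\{\rho\mid f-\rho\in\Sigma_t(X)\}\le f_{\min}.$$

When $\deg f\le 2t$, this is also the value of the moment relaxation of order $t$, because the uniform measure has a positive definite moment matrix on $H_t(X)$. Nonintegral orders are rounded down.

Let $\nu$ be a probability measure on $X$, and let $\mathbf 1_y$ be the indicator function of $y\in X$. Define

$$E_j(\nu):=\sum_{y\in X}\ \min_{p\in H_j(X)}\|\mathbf 1_y-p\|^2_{L^2(\nu)},\qquad \mu(\nu):=\sum_{j\ge0}E_j(\nu),\qquad \mu(X):=\sup_\nu\mu(\nu).$$

The sequence $E_j(\nu)$ is nonincreasing and at most $1$.

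The number $\mu(\nu)$ is the mean degree of the indicator of a random point. Indeed, let $\Gamma_\nu$ be the operator on $L^2(\nu)$ which multiplies by $j$ on the orthogonal complement of $H_{j-1}$ in $H_j$. View it as a symmetric matrix in the orthonormal basis $\mathbf 1_y/\sqrt{\nu(y)}$, where $\nu(y)>0$. Then

$$\mu(\nu)=\sum_y\nu(y)\,\Gamma_\nu(y,y). \tag{2}$$

Since $H_t(X\times X')=\sum_{i+j=t}H_i(X)\otimes H_j(X')$, we have

$$\Gamma_{\nu\otimes\nu'}=\Gamma_\nu\otimes I+I\otimes\Gamma_{\nu'}. \tag{3}$$

Hence $\mu(D^k)$ is superadditive in $k$. Every function on $D$ has degree at most $|D|-1$, so $\mu(D^k)\le(|D|-1)k$. We may therefore set

$$\kappa(D):=\lim_{k\to\infty}\frac{\mu(D^k)}k=\sup_k\frac{\mu(D^k)}k .$$

**LEMMA 1.** *Let $\Gamma$ be the matrix $\Gamma_\nu$ of the uniform measure on $D$. Then*

$$\sum_{j\ge0}\Big(1-\frac{\dim H_j(D)}{|D|}\Big)=\frac{\operatorname{Tr}\Gamma}{|D|}\ \le\ \kappa(D)\ \le\ \max_{u\in D}\Gamma(u,u).$$

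*Equality holds throughout if a group of affine maps acts transitively on $D$.*

PROOF. The lower bound is (2). Let $P_j$ be the orthogonal projection onto $H_j(D^k)$ for the uniform measure. For any $\nu$ on $D^k$, the choice $p=P_j\mathbf 1_y$ gives

$$E_j(\nu)\le\sum_x\nu(x)\sum_y(I-P_j)(x,y)^2=\sum_x\nu(x)\,(1-P_j(x,x)).$$

Summing over $j$ and using (3) gives the upper bound. In the transitive case the diagonal of $\Gamma$ is constant. □

Our main result is the following.

**THEOREM 2.** *Let $D\subset\mathbb Z^d$ be finite, $|D|\ge2$, and let $0<\varepsilon<\kappa(D)$. There are $c,C>0$ such that the following holds on $D^n$ for all large $n$.*

(i) *Let $t\ge(\kappa(D)+\varepsilon)n$. Every function $f$ satisfies $f_{\min}-f_t\le e^{-cn}(f_{\max}-f_{\min})$. If $f$ is integer valued, $\deg f\le cn$ and $f_{\max}-f_{\min}\le e^{cn}$, then $f_t=f_{\min}$.*

(ii) *Let $t\le(\kappa(D)-\varepsilon)n$. There is a quadratic $f(x)=\|Ax-b\|^2$, with $A$ and $b$ integral, such that $cn\le f_{\min}\le f_{\max}\le Cn$ and $f_t\le f_{\min}/2$.*

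The next two statements are proved in the Appendix.

**PROPOSITION 3.** (i) *If $D$ consists of $q$ affinely independent points, then $\kappa(D)=1-1/q$.*

(ii) *If $D=\{1,\dots,q\}$, then $\kappa(D)\le 2q/\pi$, and $\kappa(D)/q\to2/\pi$ as $q\to\infty$.*

(iii) *For every $D$ and $k\ge2$, $0\le\kappa(D)-\mu(D^k)/k\le C_D\sqrt{(\log k)/k}$.*

For integer variables, the analogy with the binary case would suggest half of the interpolation degree, that is, $(q-1)n/2$ iterations. Part (ii) shows that this is too few for large $q$. By part (iii), $\kappa(D)$ can be approximated to any accuracy by maximizing the concave function $\mu(\nu)$.

**COROLLARY 4.** *Let $X$ be the set of permutation matrices of order $n$, and let $0<\varepsilon<1$. There is $c>0$ such that the following holds for large $n$.*

(i) *Some integer valued quadratic with values in $[cn,n/c]$ has $f_t\le f_{\min}/2$ for $t\le(1-\varepsilon)n$.*

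(ii) *Every integer valued quadratic with $f_{\max}-f_{\min}\le e^{cn}$ has $f_t=f_{\min}$ for $t\ge n-(2-\varepsilon)\sqrt n$.*

**REMARK 5.** We do not know whether exactness in Theorem 2(i) holds for all real quadratics, as it does for binary variables. Also, the quadratics in Theorem 2(ii) need not be invariant under permutations of the labels. For max-$q$-cut with $q\ge3$ we therefore obtain only the upper bound.

### 1.3. Method of proof for Theorem 2.

We prove the following two results. The second holds for arbitrary feasible sets.

**THEOREM 6.** *Let $\nu$ be a probability measure on a finite set $D\subset\mathbb Z^d$, with support $U$, and let $0<\delta<\mu(\nu)$. There are $c,C>0$ such that, for all large $n$, one can find $N\ge cn$, $A\in\mathbb Z^{N\times dn}$ and $b\in\mathbb Z^N$ for which $f(x)=\|Ax-b\|^2$ satisfies*

$$f\ge \frac N{20}\ \text{ on }\mathbb Z^{dn},\qquad f\le Cn\ \text{ on }D^n,\qquad f-\frac N{40}\notin\Sigma_t(U^n)\ \text{ for }t\le(\mu(\nu)-\delta)n .$$

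**THEOREM 7.** *There is $C=C(D)$ with the following property. If $X\subseteq D^n$, $R\ge2$ and $t\ge\mu(X)+C\sqrt{n\log(nR)}$, then every function $F:X\to[1/R,1]$ belongs to $\Sigma_t(X)$.*

To obtain Theorem 2(ii), choose $k$ and a measure $\nu$ on $D^k$ with $\mu(\nu)\ge(\kappa(D)-\varepsilon/3)k$. Apply Theorem 6 to the alphabet $D^k$, with $\lfloor n/k\rfloor$ variables and $\delta=\varepsilon k/3$. A sum of squares on $D^n$ remains one on every subset, so $f_t\le N/40$.

To obtain Theorem 2(i), apply Theorem 7 with $X=D^n$ and $R=e^{cn}+1$, for small $c$. Put $g:=f-f_{\min}$, and assume $g\ne0$. The function $g+g_{\max}/(R-1)$ is a positive multiple of an admissible $F$, which gives the error bound. If $f$ is integer valued and $g\le R$, then

$$g=g^2\cdot\frac1{\max(g,1)},$$

and the last factor is admissible. Thus $\deg f$ further iterations give exactness.

The main work lies in Theorem 6. The columns of $A$ are random short vectors of a lattice, and $b$ is far from this lattice. We show that a sum of squares of low degree, summed over the fibres of $A$, is nearly a mixture of squares of functions whose Fourier spectra locally consist of few small clusters. We then construct a signed weight which is nonnegative on all such squares, but which behaves as if $Ax$ could be close to $b$.

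## 2. Proof of Theorem 6.

Set $t:=\lfloor(\mu(\nu)-\delta)n\rfloor$ and $\Gamma:=\Gamma_\nu$, and write $\nu(x):=\prod_i\nu(x_i)$. Let $M\ge1$ be a common multiple of all nonzero coordinates of the vectors $u-v$ ($u,v\in D$). Fix a prime $\ell$ which does not divide $M$.

We write $\mathbb T:=\mathbb R/\mathbb Z$ and $\mathrm e(z):=\exp(2\pi iz)$, and $|z|_{\mathbb T}$ for the distance from $z$ to $\mathbb Z$. Distances in $\mathbb T^N$ are measured by $|\xi|:=\frac1N\sum_a|\xi_a|_{\mathbb T}$. The Fourier transform of $g:\mathbb Z^N\to\mathbb C$ is $\hat g(\xi):=\sum_wg(w)\,\mathrm e(\xi^Tw)$.

### 2.1. Identifying a lattice with a distant point.

The lattice comes from an expander code (Sipser and Spielman 1996). We use the standard fact that, for some $\rho_0\in(0,1)$ and all large even $N$, there is a bipartite graph with the following properties. It has $N$ left nodes of degree at most $8$ and $N/2$ right nodes, and every set $S$ of at most $\rho_0N$ left nodes has at least $5|S|$ neighbours. By counting edges, at least $|S|$ right nodes then have exactly one neighbour in $S$.

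Let $c_1,\dots,c_{N/2}\in\{0,1\}^N$ be the incidence vectors of the neighbourhoods of the right nodes. Let $\mathcal G$ be the list of these vectors together with $\ell$ times each unit vector, and let $\Lambda$ be the lattice generated by $\mathcal G$. Put

$$\rho:=\frac{\rho_0}{16\ell},\qquad \psi(\xi):=\frac1N\sum_{g\in\mathcal G}|\xi^Tg|_{\mathbb T}.$$

**LEMMA 8.** (i) *There is $b_0\in\mathbb Z^N$ with $\|w-b_0\|^2\ge N/20$ for all $w\in\Lambda$.*

(ii) *If $|\xi|\le8\rho$, then $\psi(\xi)\ge|\xi|/(\ell+8)$.*

PROOF. (i) Modulo $\ell$, the lattice has at most $\ell^{N/2}$ points. A Hamming ball of radius $N/20$ in $\mathbb F_\ell^N$ has at most $2^{0.3N}\ell^{N/20}<\ell^{N/2}$ points. Hence some $b_0$ differs from every lattice point in more than $N/20$ coordinates.

(ii) Write $\xi=v/\ell+\xi'$ with $v$ integral and $|\xi'_a|\le1/(2\ell)$, so that $|\ell\xi_a|_{\mathbb T}=\ell|\xi'_a|$. Let $S:=\{a\mid v_a\not\equiv0 \bmod \ell\}$. For $a\in S$ we have $|\xi_a|_{\mathbb T}\ge1/(2\ell)$, and thus $|S|\le\rho_0N$. At least $|S|$ indices $j$ therefore satisfy $|v^Tc_j/\ell|_{\mathbb T}\ge1/\ell$, which gives

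$$\frac{|S|}\ell\le\sum_j|\xi^Tc_j|_{\mathbb T}+8\sum_a|\xi'_a| .$$

Substituting in $N|\xi|\le|S|/2+\sum_a|\xi'_a|$ proves (ii). □

In particular, the group $\Lambda^\perp:=\{\xi\in\mathbb T^N\mid\psi(\xi)=0\}$ has no nonzero element with $|\xi|\le8\rho$. Its order is at most $\ell^N$.

### 2.2. Localizing the Fourier transform of a polynomial of low degree.

We introduce one phase for each variable and each of its possible values. For $p:U^n\to\mathbb R$ and $\alpha=(\alpha_1,\dots,\alpha_n)\in(\mathbb T^U)^n$, put

$$\tilde p(\alpha):=\sum_{x\in U^n}p(x)\sqrt{\nu(x)}\ \mathrm e\Big(\sum_i\alpha_i(x_i)\Big).$$

Define the real function $S$ on $\mathbb T^U$ and the closed set $\Omega$ by

$$S(\alpha_i):=-\sum_{u\ne v}\Gamma(u,v)\,\mathrm e(\alpha_i(u)-\alpha_i(v)),\qquad \Omega:=\Big\{\alpha\ \Big|\ \sum_iS(\alpha_i)\ge\frac{\delta n}2\Big\}.$$

**LEMMA 9.** *There is $c_1=c_1(\nu,\delta)>0$ such that, if $F=\sum_kp_k^2$ with $p_k\in H_t(U^n)$, then*

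$$\sum_k\int_{\alpha\notin\Omega}|\tilde p_k(\alpha)|^2\,d\alpha\le e^{-c_1n}F_{\max}.$$

PROOF. Write $\Gamma=\Gamma^d+\Gamma^o$, the sum of its diagonal and off-diagonal parts, and put $P_k:=p_k\sqrt\nu\in\mathbb R^{U^n}$. Let $\lambda>0$ be small. Integrating one variable at a time gives

$$\int|\tilde p_k(\alpha)|^2\prod_i(1-\lambda S(\alpha_i))\,d\alpha=P_k^T(I+\lambda\Gamma^o)^{\otimes n}P_k. \tag{4}$$

We have $I+\lambda\Gamma^o=e^{-\lambda\Gamma^d}Be^{\lambda\Gamma}$ with $B=I+O(\lambda^2)$. By (3) and the degree bound,

$$\sum_k\|(e^{\lambda\Gamma})^{\otimes n}P_k\|^2\le e^{2\lambda t}F_{\max}.$$

By (2),

$$\sum_k\|(e^{-\lambda\Gamma^d})^{\otimes n}P_k\|^2\le F_{\max}\Big(\sum_u\nu(u)e^{-2\lambda\Gamma(u,u)}\Big)^n\le F_{\max}\,e^{-2\lambda\mu(\nu)n+O(\lambda^2n)}.$$

By the Cauchy–Schwarz inequality, the sum of (4) over $k$ is at most $F_{\max}e^{-\lambda\delta n+O(\lambda^2n)}$. The product in (4) is positive everywhere, and is at least $e^{-\lambda\delta n/2-O(\lambda^2n)}$ outside $\Omega$. A small enough $\lambda$ gives the result. □

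### 2.3. Identifying a signed weight.

Call a compact set $V\subseteq\mathbb T^N$ *$(L,\varepsilon_0)$-thin* if it does not contain $L$ points whose pairwise distances all lie in $[\varepsilon_0,8\rho]$. Taking a maximal separated subset shows that

$$\text{the part of }V\text{ in any ball of radius }4\rho\text{ is covered by }L\text{ balls of radius }\varepsilon_0. \tag{5}$$

Put $\gamma:=1/(40M^2)$.

**PROPOSITION 10.** *There are $\varepsilon_0,C_1>0$, depending only on $D$, such that for every $L$ and all large even $N$ some function $\Phi:\mathbb Z^N\to\mathbb R$ has the following properties.*

(i) $|\Phi(w)|\le\min\big(2,\ C_1^N\prod_a(1+|w_a|)^{-8}\big)$.

(ii) $\sum_{w\in w_0+\Lambda}\Phi(w)(\|w\|^2-\gamma N)\le-(3\ell)^{-N}$ *for every $w_0\in\mathbb Z^N$.*

(iii) $\sum_w\Phi(w)|g(w)|^2\ge0$ *whenever $g$ is square summable and $\hat g$ vanishes outside an $(L,\varepsilon_0)$-thin set.*

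PROOF. We truncate the Fourier transform of a probability measure concentrated near the origin. Let $\sigma:=\rho/8$. Choose a smooth even function $\varphi\ge0$ on $\mathbb T$, supported in $[-\sigma/2,\sigma/2]$, with $\int\varphi^2=1$. For $0<\eta<1$, let $m$ be the probability measure on $\mathbb Z$ with

$$\hat m=1-\eta+\eta\,\varphi*\varphi .$$

Fix $\eta$ so small that $\sum_zz^2m(z)\le\gamma/4$, and put $c_0:=\eta\rho/64$.

Next let $0<\beta\le\eta\rho\sigma/4$. Choose a smooth even probability density $\chi$ on $\mathbb T$, supported in $[-\beta,\beta]$, with $2\beta\int\chi^2\le e^{c_0}$. Let $W_1:\mathbb Z\to[-1,1]$ satisfy $\hat W_1=\chi$. Since $|W_1(z)-1|\le2\pi\beta|z|$, we may fix $\beta$ so small that

$$Z:=\sum_zm(z)W_1(z)^2\ge e^{-c_0/2}.$$

Set $\varepsilon_0:=c_0^2\beta$, $\zeta:=e^{-2c_0N}(2\beta)^N$ and $W(w):=\prod_aW_1(w_a)$. Define

$$J(\xi):=\mathbf 1_{\{|\xi|\le\rho\}}\prod_a\hat m(\xi_a),\qquad \Phi(w):=W(w)^2\Big(\int J(\xi)\,\mathrm e(-\xi^Tw)\,d\xi+\zeta\Big).$$

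As $J$ is even, $0\le J\le1$ and $\chi$ is smooth, $\Phi$ is real and (i) holds.

We turn to (ii). Put $h(w):=\|w\|^2-\gamma N$. The Fourier transform of $W^2h$ is supported in $[-2\beta,2\beta]^N$, where the truncation in $J$ has no effect. Therefore

$$\sum_w\Phi h=\sum_wW^2h\prod_am(w_a)+\zeta\sum_wW^2h\le-\frac\gamma2NZ^N+O(Ne^{-c_0N})\le-3^{-N}.$$

Here we used $Z\ge1/2$ and $\sum_zW_1(z)^2\le e^{c_0}/(2\beta)$. The transform of $\Phi h$ vanishes for $|\xi|>\rho+2\beta$, and hence on $\Lambda^\perp\setminus\{0\}$. By Poisson summation, every coset of $\Lambda$ carries the same fraction $1/|\Lambda^\perp|$ of $\sum_w\Phi h$. This proves (ii).

For (iii), let $\hat g$ vanish outside the thin set $V$. The transform $G$ of $Wg$ vanishes outside $V':=V+[-\beta,\beta]^N$, and

$$\sum_w\Phi|g|^2=\iint J(\xi-\xi')G(\xi)\overline{G(\xi')}\,d\xi\,d\xi'+\zeta\int|G|^2 .$$

So it suffices to show that the kernel $J(\xi-\xi')$ on $V'$ is within $\zeta$, in operator norm, of a positive semidefinite kernel.

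Let $T\subseteq\{1,\dots,N\}$ contain each index independently with probability $\eta$, and let $z\in\mathbb T^N$ be uniform. Put $\phi(\xi):=\prod_{a\in T}\varphi(\xi_a-z_a)$. Then $\mathbb E\,\phi(\xi)\phi(\xi')=\prod_a\hat m(\xi_a-\xi'_a)$. Call $\xi\in V'$ *bad* for $T$ if some $\xi''\in V'$ satisfies

$$\rho<|\xi-\xi''|\le2\rho\qquad\text{and}\qquad|\xi_a-\xi''_a|_{\mathbb T}\le\sigma\ \text{ for all }a\in T .$$

Let $\phi'$ be equal to $\phi$ at the points of $V'$ that are not bad, and zero elsewhere. On the set where $\phi'\ne0$, the relation $|\xi-\xi'|\le\rho$ is transitive, and so is an equivalence relation. As in the arguments of Grigoriev (2001b) and Schoenebeck (2008), it follows that

$$J'(\xi,\xi'):=\mathbf 1_{\{|\xi-\xi'|\le\rho\}}\ \mathbb E\,\phi'(\xi)\phi'(\xi')$$

is positive semidefinite. Since $\varphi*\varphi\le1$, we have

$$0\le J(\xi-\xi')-J'(\xi,\xi')\le\mathbf 1_{\{|\xi-\xi'|\le\rho\}}\big(\Pr(\xi\text{ bad})+\Pr(\xi'\text{ bad})\big). \tag{6}$$

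Fix $\xi\in V'$, and take the $L$ centres given by (5) for the ball around $\xi$. A witness $\xi''$ of badness lies within $\varepsilon_0+\beta\le2\beta$ of a centre $v$, and then $|\xi-v|\ge3\rho/4$. Thus the set $I_v:=\{a\mid|\xi_a-v_a|_{\mathbb T}>2\sigma\}$ has at least $\rho N$ elements. Every $a\in I_v\cap T$ has $|\xi''_a-v_a|_{\mathbb T}>\sigma$, so

$$|I_v\cap T|\le2\beta N/\sigma\le\eta\rho N/2 .$$

Chernoff's bound and a union bound over the centres give $\Pr(\xi\text{ bad})\le Le^{-8c_0N}$.

Finally, the points of $V'$ within distance $\rho$ of $\xi$ lie in $L$ translates of the set $\{\xi'\mid\sum_a\operatorname{dist}(\xi'_a,[-\beta,\beta])\le\varepsilon_0N\}$. By Markov's inequality with $\lambda=1/(c_0\beta)$, this set has measure at most

$$e^{\lambda\varepsilon_0N}(2\beta+2/\lambda)^N\le e^{2c_0N}(2\beta)^N .$$

Hence each row of the symmetric kernel in (6) has integral at most $2L^2e^{-6c_0N}(2\beta)^N$. This bounds its operator norm, and is less than $\zeta$ for large $N$. □

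### 2.4. Choosing the matrix $A$.

Write $A=(A_1\ \cdots\ A_n)$ with $A_i\in\mathbb Z^{N\times d}$, and put $K_a:=\sum_i\max_{u\in D}|(A_iu)_a|$. For $\theta\in\mathbb T^N$, let $\alpha^\theta$ be the translate of $\alpha$ given by $\alpha_i^\theta(u):=\alpha_i(u)+\theta^TA_iu$. Define

$$V_\alpha:=\{M\theta\mid\theta\in\mathbb T^N,\ \alpha^\theta\in\Omega\}.$$

The next lemma is a list decoding property of a random sparse matrix.

**LEMMA 11.** *There are $L,C_2,\vartheta_0>0$, depending only on $D,\nu,\delta$, with the following property. If $N$ is even and large and $N\le\vartheta_0n$, then some matrix $A$ with columns in $\Lambda$ satisfies $\sum_aK_a^2\le C_2^2n^2/N$, and makes every $V_\alpha$ an $(L,\varepsilon_0)$-thin set.*

PROOF. Choose the columns independently. Each is a sum of $\Delta$ independent steps, and a step is $0$ with probability $1/2$ and otherwise a uniform member of $\mathcal G$. Since $|\cos\pi z|\le1-4|z|_{\mathbb T}^2$, a column $y$ satisfies

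$$|\mathbb E\,\mathrm e(\theta^Ty)|\le\Big(\frac1{|\mathcal G|}\sum_{g\in\mathcal G}|\cos\pi\theta^Tg|\Big)^\Delta\le e^{-\Delta\psi(\theta)^2}. \tag{7}$$

Put $\delta':=\delta/\big(8+8\sum_{u\ne v}|\Gamma(u,v)|\big)$. Fix $L\ge2/\delta'^2$, and fix $\Delta$ such that

$$\exp\Big(-\frac{\Delta\varepsilon_0^2}{M^2(\ell+8)^2}\Big)\le\frac{\delta'^2}2 .$$

A row sum of $A$ is a sum of $dn\Delta$ independent variables in $[0,\ell]$, each with mean $O(1/N)$. Thus $\mathbb EK_a^2=O(n^2/N^2)$. For suitable $C_2$, the stated bound on $\sum_aK_a^2$ holds with probability at least $1/2$. It implies $\sum_aK_a\le C_2n$.

Call $(\theta_1,\dots,\theta_L)$ *admissible* if the points $M\theta_j$ have pairwise distances in $[\varepsilon_0,8\rho]$. For such a tuple, and $z=u-v$ with distinct $u,v\in U$, put

$$Y_z:=\sum_{i=1}^n\Big|\frac1L\sum_{j=1}^L\mathrm e(\theta_j^TA_iz)\Big| .$$

Let $\theta=\theta_j-\theta_{j'}$ with $j\ne j'$, and let $z_s$ be a nonzero coordinate of $z$. As $z_s$ divides $M$, the triangle inequality and Lemma 8(ii) give

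$$\psi(z_s\theta)\ge\frac{\psi(M\theta)}M\ge\frac{\varepsilon_0}{M(\ell+8)} .$$

By (7), each term of $Y_z$ has second moment at most $1/L+\delta'^2/2\le\delta'^2$. Hoeffding's inequality gives $\Pr(Y_z\ge2\delta'n)\le e^{-2\delta'^2n}$.

Divide $(\mathbb T^N)^L$ into cubes of side $1/R$, where $R:=\lceil4\pi C_2/\delta'\rceil$. Select one admissible tuple from each cube that contains one. If $\vartheta_0$ is small, then $|U|^2R^{NL}e^{-2\delta'^2n}<1/2$. So some $A$ satisfies the bound on $\sum_aK_a^2$, and has $Y_z<2\delta'n$ for all $z$ and all selected tuples. Within a cube, $Y_z$ varies by at most $4\pi\sum_aK_a/R\le\delta'n$. Hence $Y_z\le3\delta'n$ for all admissible tuples.

For any $\alpha$ and any admissible tuple, we conclude that

$$\frac1L\sum_j\sum_iS(\alpha_i^{\theta_j})\le\sum_{u\ne v}|\Gamma(u,v)|\,Y_{u-v}<\frac{\delta n}2 .$$

Thus the points $\alpha^{\theta_j}$ cannot all lie in $\Omega$, and $V_\alpha$ is thin. □

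### 2.5. Choosing the vector $b$.

Let $N:=2\lfloor\vartheta n/2\rfloor$, where $\vartheta\le\vartheta_0$ is a small constant, and take $A$ from Lemma 11. For $b\in b_0+\Lambda$, Lemma 8(i) gives $\|Ax-b\|^2\ge N/20$ on $\mathbb Z^{dn}$. Suppose, for a contradiction, that

$$F_b(x):=\|Ax-b\|^2-N/40$$

belongs to $\Sigma_t(U^n)$ for every $b\in b_0+\Lambda$. Write $\|F_b\|$ for its maximum on $U^n$, and put

$$I_b:=\sum_{w\in\mathbb Z^N}\Phi(w)\sum_{x\in U^n:\ Ax=b+Mw}\nu(x)F_b(x).$$

We evaluate $\sum_bI_b$ in two ways. Multiplication by $M$ is invertible on $\mathbb Z^N/\Lambda$, so $\{w\mid Mw+b_0\in\Lambda\}$ is a coset of $\Lambda$. Exchanging the absolutely convergent sums and using Proposition 10(ii), we find

$$\sum_{b\in b_0+\Lambda}I_b=M^2\sum_{w:\ Mw+b_0\in\Lambda}\Phi(w)(\|w\|^2-\gamma N)\le-(3\ell)^{-N}. \tag{8}$$

Now fix $b$ and write $F_b=\sum_kp_k^2$ with $p_k\in H_t(U^n)$. Define

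$$g_{k,\alpha}(w):=\sum_{x:\ Ax=b+Mw}p_k(x)\sqrt{\nu(x)}\ \mathrm e\Big(\sum_i\alpha_i(x_i)\Big).$$

Parseval's identity in $\alpha$ gives

$$I_b=\sum_k\int\sum_w\Phi(w)|g_{k,\alpha}(w)|^2\,d\alpha,\qquad\sum_k\int\|g_{k,\alpha}\|_2^2\,d\alpha\le\|F_b\| .$$

Moreover,

$$\hat g_{k,\alpha}(\xi)=M^{-N}\sum_{\theta:\ M\theta=\xi}\mathrm e(-\theta^Tb)\,\tilde p_k(\alpha^\theta). \tag{9}$$

Split $g_{k,\alpha}=g'_{k,\alpha}+g''_{k,\alpha}$ by restricting the transform to $V_\alpha$ and to its complement. If $\xi\notin V_\alpha$, every point $\alpha^\theta$ in the average (9) lies outside $\Omega$. By convexity, translation invariance and Lemma 9,

$$\sum_k\int\|g''_{k,\alpha}\|_2^2\,d\alpha\le e^{-c_1n}\|F_b\| .$$

Proposition 10(iii) applies to $g'$. As $|\Phi|\le2$, it gives $\sum_w\Phi|g|^2\ge-4\|g\|_2\|g''\|_2$. Therefore

$$I_b\ge-4e^{-c_1n/2}\|F_b\| . \tag{10}$$

We also need decay in $b$. Put $r_a:=\max(|b_a|-K_a,0)$. Only vectors $w$ with $|w_a|\ge r_a/M$ contribute to $I_b$, so Proposition 10(i) gives

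$$I_b\ge-C_1^N\|F_b\|\prod_a(1+r_a/M)^{-8}. \tag{11}$$

Take the geometric mean of the bounds (10) and (11), use $\|F_b\|\le\prod_a(1+2K_a+r_a)^2$, and sum over $b$. For a constant $C_3=C_3(D)$, this yields

$$\sum_bI_b\ge-e^{-c_1n/4}\prod_aC_3(1+K_a)^3\ge-e^{-c_1n/4}\big(C_3(1+C_2n/N)^3\big)^N .$$

The constants $c_1,C_2,C_3$ do not depend on $\vartheta$, and $\vartheta\log(1/\vartheta)\to0$. For small $\vartheta$ this contradicts (8). Hence $F_b\notin\Sigma_t(U^n)$ for some $b\in b_0+\Lambda$.

It remains to bound $f=\|Ax-b\|^2$ for this $b$. Let $\bar b$ be the point of the box $\prod_a[-K_a,K_a]$ nearest to $b$. Then

$$f=\|Ax-\bar b\|^2+2(b-\bar b)^T(\bar b-Ax)+\|b-\bar b\|^2 .$$

By the definition of $K_a$, the middle term is a sum of nonnegative functions of one variable $x_i$ each. It lies in $\Sigma_t(U^n)$ once $t\ge|D|-1$. Consequently $\|b-\bar b\|^2<N/40$. On $D^n$ we obtain $f\le N/20+8\sum_aK_a^2=O(n)$, which completes the proof of Theorem 6.

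## 3. Proof of Theorem 7.

We construct approximate Lagrange polynomials and invert the kernel formed by their squares. Kernel inversion was used by Fang and Fawzi (2021) and by Slot and Laurent (2023). For the binary cube, approximate Lagrange polynomials of degree about $n/2$ go back to van Dam (1998). Here they come from a minimax argument, which needs no symmetry.

**LEMMA 12.** *Let $h_y\in H_t(X)$ ($y\in X$) satisfy $h_y(y)=1$ and $\sum_{y\ne x}h_y(x)^2\le\eta$ for all $x$. If $R\ge1$ and $\eta\le1/(2R)$, then every $F:X\to[1/R,1]$ belongs to $\Sigma_t(X)$.*

PROOF. The matrix $(h_y(x)^2)_{x,y}$ has the form $I+E$, where $E\ge0$ has row sums at most $\eta$. The vector $\lambda:=(I+E)^{-1}F$ satisfies $\|\lambda-F\|_\infty\le\eta/(1-\eta)\le1/R$. Thus $\lambda\ge0$ and $F=\sum_y\lambda_yh_y^2$. □

**LEMMA 13.** *Let $t_0:=\lceil\mu(X)\rceil$. There are $g_y\in H_{t_0}(X)$ ($y\in X$) such that, for all $x\in X$,*

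$$\frac1{4t_0+4}\le g_x(x)\le2,\qquad\sum_{y\ne x}g_y(x)^2\le1 .$$

PROOF. For every $\nu$, monotonicity gives $(t_0+1)E_{t_0}(\nu)\le\mu(\nu)\le t_0$. In other words,

$$\min_{(g_y)}\ \sum_x\nu(x)\sum_y\big(g_y(x)-\mathbf 1_y(x)\big)^2\le1-\frac1{t_0+1}.$$

The expression is convex in $(g_y)$ and linear in $\nu$, and $\nu$ ranges over a compact simplex. By the minimax theorem, a single family $(g_y)$ satisfies

$$\sum_y\big(g_y(x)-\mathbf 1_y(x)\big)^2\le1-\frac1{2t_0+2}\qquad\text{for all }x .$$

Both claims follow. □

The polynomials $g_y$ single out $y$ only weakly, but they can be sharpened at small cost. For every $s\ge1$, there is a univariate polynomial $v$ of degree $O(\sqrt{ns})$ such that

$$v(0)=1,\qquad|v(j)|\le e^{-s}\quad(j=1,\dots,n). \tag{12}$$

This is the symmetrized form of the small-error search bound of Buhrman et al. (1999).

For $y\in X\subseteq D^n$, the Hamming distance $d_y(x):=|\{i\mid x_i\ne y_i\}|$ has degree at most $|D|-1$. Put

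$$h_y(x):=\frac{g_y(x)}{g_y(y)}\ v(d_y(x)). \tag{13}$$

Then $h_y(y)=1$, $\deg h_y\le t_0+O_D(\sqrt{ns})$, and $\sum_{y\ne x}h_y(x)^2\le(4t_0+4)^2e^{-2s}$. Since $t_0\le|D|n$, some $s=O_D(\log(nR))$ makes the last quantity at most $1/(2R)$. Lemma 12 now proves Theorem 7.

## Appendix: More on the constant $\kappa(D)$.

**Unordered labels.** If $D$ consists of $q$ affinely independent points, its affine symmetries act transitively, $\dim H_0=1$ and $\dim H_1=q$. Lemma 1 gives Proposition 3(i).

**Integer variables.** Let $D=\{1,\dots,q\}$, and let $\Gamma$ belong to the uniform measure. Let $\mathcal L$ be the Laplacian of the path on $D$ in which the edge $\{x,x+1\}$ has weight $x(q-x)$. It is symmetric, and it maps $x^j$ to $j(j+1)x^j$ plus terms of lower degree. Hence $\mathcal L=\Gamma(\Gamma+I)$, and

$$\sqrt{\mathcal L}-\tfrac12I\preceq\Gamma\preceq\sqrt{\mathcal L}.$$

Extended by zero, $\mathcal L$ is at most $q^2/4$ times the Laplacian of $\mathbb Z$. The square root is operator monotone, so

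$$\Gamma(x,x)\le\frac q2\int_0^12\sin\pi\xi\,d\xi=\frac{2q}\pi .$$

By Lemma 1, $\kappa(D)\le2q/\pi$.

For the converse, fix a small $\varepsilon>0$ and put $Y:=\{x\in D\mid|x-q/2|\le\varepsilon q\}$. Then $\mathcal L$ is at least $(\frac14-\varepsilon^2)q^2$ times the Laplacian of the path on $Y$, whose eigenvalues are $4\sin^2(\pi j/2|Y|)$ for $0\le j<|Y|$. So, for large $q$, the average of $\Gamma(x,x)$ over $Y$ is at least $(2/\pi-O(\varepsilon))q$.

By Weierstrass' theorem there is a polynomial $g$, of degree $r=r(\varepsilon)$, such that the probability measure $\nu(x)\propto g(x/q)^2$ is within $O(\varepsilon)$ in total variation of the uniform measure on $Y$, for large $q$. Multiplication by $g(x/q)$ maps $H_j$ into $H_{j+r}$. With $P_j$ as in Lemma 1, this gives

$$E_j(\nu)\ge\sum_y\nu(y)\,(1-P_{j+r}(y,y)).$$

Therefore $\kappa(D)\ge\mu(\nu)\ge\sum_y\nu(y)\Gamma(y,y)-r\ge(2/\pi-O(\varepsilon))q-r$. This proves Proposition 3(ii).

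The uniform measure fails to be optimal already for three values. On $\{-1,0,1\}$, the measure $\nu=(a,1-2a,a)$ has $\mu(\nu)=7a-12a^2$. Taking $a=7/24$, and using Lemma 1 for the upper bound, we get

$$\tfrac{49}{48}\le\kappa(\{-1,0,1\})\le\tfrac43 .$$

So ternary quadratic programs in $n$ variables can need more than $n$ iterations.

**Approximating $\kappa(D)$.** Apply Lemma 13 to $D^k$, so that $t_0=\lceil\mu(D^k)\rceil$. For $n=jk$, multiply the resulting polynomials over the $j$ blocks of $D^n$. The products $g_y$ have degree at most $jt_0$, and satisfy $g_x(x)\ge(4t_0+4)^{-j}$ and $\sum_yg_y(x)^2\le5^j$.

Use these products in (13), with $s=O_D(j\log k)$. We obtain polynomials $h_y$ with $\sum_{y\ne x}h_y(x)^2\le2^{-j}$, of degree at most

$$T=jt_0+O_D\big(n\sqrt{(\log k)/k}\big).$$

For every $\nu$ it follows that $E_i(\nu)\le2^{-j}$ when $i\ge T$. Thus $\mu(D^n)\le T+1+|D|n2^{-j}$. Letting $j\to\infty$ proves Proposition 3(iii).

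**The quadratic assignment problem.** Let $X_n$ be the set of permutation matrices of order $n$, and let $\operatorname{lis}_n$ be the length of a longest increasing subsequence of a uniform permutation. It is known (see Rhoades 2024) that

$$\dim H_t(X_n)=n!\,\Pr(\operatorname{lis}_n\ge n-t). \tag{14}$$

Hence the uniform measure $\nu$ on $X_k$ has $\mu(\nu)=k-\mathbb E\operatorname{lis}_k=k-O(\sqrt k)$.

Fix a large $k$, and apply Theorem 6 to this $\nu$ with $D=\{0,1\}^{k\times k}$ and $\delta=1$. Take as variables the $\lfloor n/k\rfloor$ diagonal blocks of a matrix in $X_n$. The bounds on $f$ hold on all of $X_n$. A sum of squares on $X_n$ restricts to one on the block diagonal permutation matrices. This proves Corollary 4(i).

For part (ii), let $P_t$ be the orthogonal projection onto $H_t(X_n)$. By symmetry and (14), its diagonal entries all equal $\tau:=\Pr(\operatorname{lis}_n\ge n-t)$. The functions $h_y:=P_t\mathbf 1_y/\tau$ satisfy the hypothesis of Lemma 12 with $\eta=(1-\tau)/\tau$. Deuschel and Zeitouni (1999) proved that, for every $a<2$, $\Pr(\operatorname{lis}_n<a\sqrt n)\le e^{-c_an}$ for some $c_a>0$ and all large $n$. Taking $a=2-\varepsilon/2$ and using the factorization of $f-f_{\min}$ from §1.3 gives Corollary 4(ii).

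The same value $n-2\sqrt n$ was found by Copeland and Pommersheim (2021) for the number of quantum queries needed to identify a permutation. We do not know whether the term $2\sqrt n$ is optimal for quadratic objectives.
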